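# ADMISSIBLE DENSITY ESTIMATORS FOR HELLINGER, $L_p$ AND KULLBACK LOSSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on $\mathbf R^d$ is estimated from $n$ i.i.d. observations, and the parameter set contains all smooth densities with compact support. Call an estimator symmetric if it does not depend on the order of the observations.

For the $L_1$ loss, the admissible estimators are exactly the symmetric ones. Among estimators with finite risk, the same holds for the $p$-th power of the $L_p$ distance when $p>2$, and it fails when $1<p\le2$. For the squared Hellinger distance, the symmetric estimators with values in a given set of densities are all admissible, for every $n$, if and only if this set is totally bounded. For the $L_2$ and Kullback losses and $n\ge2$, no Gaussian kernel estimator with finite risk is admissible, however its bandwidth is chosen from the data.

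## 1. Introduction

Birgé [1] proved that, on an infinite space, no estimator has a smaller maximal risk over a Hellinger ball than the centre of the ball. His argument uses densities whose fine structure is invisible to the sample but matters for the loss. Here we replace the centre by an arbitrary estimator, and ask whether some other estimator is at least as good for every density and better for some.

Invisible fine structure has served for other lower bounds, in particular on the choice between two fixed densities (see [2], [7] and [11]). Admissibility has been studied for distribution functions [6] and for predictive densities in the normal model [4]. The closest result on nonparametric density estimation seems to be that of Cline [5]. He compared kernel estimators *with one another* under integrated squared error, and found that the admissible kernels are those whose Fourier transform lies in $[0,1]$, the Gaussian kernel among them. To our knowledge, no complete class theorem was available when all density estimators compete, and it was not known whether a kernel estimator is then admissible.

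The answer depends sharply on the loss.

- For $L_1$, and for $L_p$ with $p>2$ and finite risk, an estimator is admissible if and only if it is symmetric (Theorem 1).
- For the Hellinger loss, total boundedness of the set of values is the exact condition under which symmetry implies admissibility for all $n$ (Theorem 2). With no restriction on the values, the implication holds if and only if $n\le2$ (Theorem 3).
- For the $L_2$ and Kullback losses, an admissible estimator with finite risk must satisfy an algebraic identity (Theorem 4). The usual kernel estimators violate it when $n\ge2$ (Corollary 2).

We do not characterize admissibility for $1<p\le2$ or for the Kullback loss. Nor do the admissibility results cover classes defined by a fixed bound on derivatives.

Let us fix the notation. Put $\Omega=\mathbf R^d$. The first coordinate of $x$ is $x^{(1)}$, the Lebesgue measure of $A$ is $|A|$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $L_2(\Omega)$. A *smooth density* is a $\mathscr C^\infty$ probability density with compact support.

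An *estimator* based on $n\ge1$ observations is a measurable function $T(x|z)$ of $x\in\Omega$ and $z\in\Omega^n$ such that each $T_z=T(\cdot|z)$ is a probability density. Estimators which agree almost everywhere are identified. $T$ is *symmetric* if it is invariant under permutations of $z_1,\dots,z_n$. For $m\ge n$ and $z\in\Omega^m$ we put
$$T^{(m)}_z=\frac1{m!}\sum_\pi T_{(z_{\pi(1)},\dots,z_{\pi(n)})},$$
where $\pi$ runs over the permutations of $\{1,\dots,m\}$.

The *Hellinger*, $L_p$ ($1\le p<\infty$) and *Kullback losses* of an estimate $g$ of $f$ are
$$h^2(f,g)=1-\int\sqrt{fg},\qquad \int|f-g|^p,\qquad K(f,g)=\int f\log\frac fg .$$
The risk $R(f,T)$ is the expected loss of $T_X$, where $X=(X_1,\dots,X_n)$ is an i.i.d. sample from $f$. We write $\mathbb E_fT$ for the function $x\mapsto\mathbb E_fT(x|X)$.

Throughout, the parameter set $\mathscr F$ is any set of densities containing the smooth ones. When the $L_p$ loss is used we suppose $\mathscr F\subset L_p$. We say that $S$ *dominates* $T$ if $R(f,S)\le R(f,T)$ for all $f\in\mathscr F$. The estimator $T$ is *admissible* if every estimator with the same sample size which dominates it has the same risk function. It has *finite risk* if $R(f,T)<\infty$ for all smooth $f$. This is automatic for the Hellinger and $L_1$ losses.

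## 2. Construction of densities with an invisible fine structure

In this section the loss is $\int\ell(f,g)$, with $\ell(y,t)=|y-t|^p$ or $\ell(y,t)=\frac12(\sqrt y-\sqrt t)^2$, and $T$ has finite risk. For the $L_p$ loss this means that $z\mapsto\int T_z^p$ is locally integrable. If $S$ dominates $T$, it has finite risk too, and mollification and dominated convergence give
$$R(f,S)\le R(f,T)\quad\text{for every bounded density $f$ with compact support.}\tag{1}$$

A *step density* is a density $f=\sum_Qf_Q1_Q$, the sum being over finitely many disjoint dyadic cubes. For each $Q$ choose a nonnegative step function $Y_Q$ on $[0,1)$ with integral $f_Q$, and extend it with period 1. Put $Y(x,u)=Y_Q(u)$ for $x\in Q$, and $Y(x,u)=0$ outside the cubes. For large $k$,
$$f_k(x)=Y(x,2^kx^{(1)})$$
is a bounded density with compact support. It is a periodic analogue of the two-valued densities of [1], with a profile that may change from cube to cube.

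**PROPOSITION 1.** *We have*
$$\lim_{k\to\infty}R(f_k,T)=\int_\Omega\int_0^1\mathbb E_f\,\ell\big(Y(x,u),T(x|X)\big)\,du\,dx.\tag{2}$$

*Proof.* Write
$$R(f_k,T)=\iint\ell\big(f_k(x),T(x|z)\big)\prod_{i=1}^nf_k(z_i)\,dx\,dz .$$
Split this integral according to the cubes containing $x,z_1,\dots,z_n$ and to the value of $f_k(x)$, with one more piece for $x$ outside the cubes. We obtain finitely many terms $\iint G(x,z)\chi(2^kx,2^kz)\,dx\,dz$, with $G$ integrable and $\chi$ bounded and 1-periodic in every coordinate. Each tends to $\iint G$ times the mean of $\chi$. This is Fejér's lemma: it is clear when $G$ is the indicator of a dyadic cube, and extends by $L_1$ approximation. The limits add up to (2). ∎

The sample in (2) has density $f$ whatever the profiles are. We can therefore use the profiles to isolate the loss on one cube.

**PROPOSITION 2.** *Let $S$ dominate $T$, the two sample sizes being arbitrary, and let $f$ be a step density. For the Hellinger and $L_1$ losses,*
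$$\mathbb E_f\sqrt S\ge\mathbb E_f\sqrt T\quad\text{a.e.}\tag{3}$$
*For the $L_p$ loss with $p=1$ or $p>2$,*
$$\mathbb E_fS=\mathbb E_fT\quad\text{a.e.}\tag{4}$$

*Proof.* Let $\psi(t)=\sqrt t$ for (3) and $\psi(t)=t$ for (4). It suffices to prove
$$\int_B\mathbb E_f\psi(S)\ge\int_B\mathbb E_f\psi(T)\tag{5}$$
when $B$ is one of the cubes of $f$ and $f_B>0$. Indeed, for an arbitrary dyadic cube $B$ we apply this to $(1-\varepsilon)f+\varepsilon1_B/|B|$, sum over small subcubes of $B$ and let $\varepsilon\to0$. Differentiation then gives the inequality almost everywhere. In (4) both sides have integral 1, so they are equal.

*The Hellinger and $L_1$ losses.* Put $\alpha(y,t)=\sqrt{yt}$ or $\alpha(y,t)=\min(y,t)$ respectively. Since $\iint Y=1$, (1) and (2) give
$$\iint\mathbb E_f\alpha(Y,S)\ge\iint\mathbb E_f\alpha(Y,T).$$
Fix $y>0$ and $\theta,\eta\in(0,\frac12)$ with $\theta y\le f_B$. Let $Y_B$ equal $y$ on an interval of length $\theta$, and $(f_B-\theta y)/\eta$ on another of length $\eta$. For $Q\ne B$, let $Y_Q$ equal $f_Q/\eta$ on an interval of length $\eta$. The profiles vanish elsewhere.

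As $\alpha(y,t)\le\sqrt{yt}$, the intervals of length $\eta$ contribute at most $\sqrt\eta\,\mathbb E_f\int\sqrt{fS}\le\sqrt\eta$ to the left side. Letting $\eta\to0$ we find
$$\int_B\mathbb E_f\alpha(y,S)\ge\int_B\mathbb E_f\alpha(y,T)\qquad\text{for all }y>0 .$$
For the Hellinger loss this is (5). For the $L_1$ loss, letting $y\to\infty$ gives the case $\psi(t)=t$. The case $\psi(t)=\sqrt t$ follows from $\int_0^\infty\min(y,t)y^{-3/2}dy=4\sqrt t$.

*The case $p>2$.* For large $y$, let $Y_B$ equal $y$ on an interval of length $f_B/y$ and vanish elsewhere. Let $Y_Q=f_Q$ for $Q\ne B$. By (1) and (2),
$$\frac{f_B}y\int_B\mathbb E_f\big(|y-S|^p-|y-T|^p\big)\le C$$
with $C$ independent of $y$. As $y\to\infty$, the quantity $y^{1-p}(|y-s|^p-|y-t|^p)$ tends to $p(t-s)$. For $y\ge1$ its absolute value is at most $p(1+s+t)^p$. Dividing by $y^{p-2}$ and using dominated convergence, we get (5). ∎

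## 3. Admissibility for the $L_p$ losses

We combine (4) with the classical polarization argument of Halmos [10].

**THEOREM 1.** *Consider the $L_p$ loss and an estimator $T$ with finite risk, based on $n$ observations.*

(i) *If $p=1$ or $p>2$, then $T$ is admissible if and only if it is symmetric.*

(ii) *For the same $p$ and any $m\ge n$, the only symmetric estimator based on $m$ observations which dominates $T$ is $T^{(m)}$.*

(iii) *If $1<p\le2$, then for every $n$ some symmetric estimator with finite risk is inadmissible.*

*Proof.* By Jensen's inequality $T^{(m)}$ dominates $T$. Suppose that $p=1$ or $p>2$, and let $S$ be any estimator based on $m\geq n$ observations which dominates $T$. By (4), $D=S^{(m)}-T^{(m)}$ satisfies $\mathbb E_fD=0$ for all step densities.

Take $f=\sum_{i=1}^mq_i1_{Q_i}/|Q_i|$, with disjoint dyadic cubes $Q_i$. The coefficient of $q_1\cdots q_m$ shows that $D$ has integral zero over $B\times Q_1\times\dots\times Q_m$ for every dyadic cube $B$. Almost every $z$ has distinct components, so differentiation gives
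$$S^{(m)}=T^{(m)}.$$
This proves (ii). If $T$ is symmetric and $m=n$, it gives $T=S^{(n)}$. Hence $T$ dominates $S$, and $T$ is admissible.

Now let $T$ be admissible, so that $T$ and $T^{(n)}$ have the same risk. For $p>2$, strict convexity of the loss gives $T=T^{(n)}$, if we use smooth densities positive on larger and larger cubes. For $p=1$, (3) gives $\mathbb E_f\sqrt T\ge\mathbb E_f\sqrt{T^{(n)}}$ for all step densities. Strict concavity of the square root again gives $T=T^{(n)}$.

For (iii), let $J$ be the integer part of $\max_iX_i^{(1)}$, and let $T$ be the indicator of $A=[J+1,J+2)\times[0,1)^{d-1}$. A further independent observation falls in $A$ with probability at most $1/(n+1)$. For $n=1$ this probability is also at most $\sum_jq_jq_{j+1}\le\frac14$, where $q_j=\mathbb P(j\le X_1^{(1)}<j+1)$. Thus $\mathbb E_f\int_Af\le\frac13$ in all cases.

For $y\ge0$ we have $|y-1|^p-y^p\ge1-cy$, with $c=2$ if $p=2$ and $c=p+1$ if $p<2$. Hence
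$$R(f,T)\ge\int f^p+1-\frac c3,\qquad c<3 .$$
The uniform density $g$ on a cube of volume $L$ satisfies $\int|f-g|^p\le\int f^p+L^{1-p}$. For large $L$ this constant estimator is everywhere better than $T$. ∎

In particular, the symmetric estimators form the minimal complete class for the $L_1$ loss.

## 4. Admissibility for the Hellinger loss

A non-symmetric $T$ is improved by $T^{(n)}$, because the square root is strictly concave. For the converse we have only the inequality (3), and polarization does not apply. Two lemmas will replace it. The first is the product Ramsey theorem (see [9], Chapter 5), applied to each type in turn.

Given disjoint sets $G_1,\dots,G_n$, the *type* of an $n$-element subset $I$ of their union is $\nu=(\operatorname{Card}(I\cap G_i))_{i\le n}$.

**LEMMA 1.** *For all $n,N,c$ there is an $M$ with the following property. Suppose that each $G_i$ has $M$ elements and that the $n$-element subsets of $\bigcup G_i$ are coloured with $c$ colours. Then there are sets $G_i'\subset G_i$ with $N$ elements such that the colour of an $n$-element subset of $\bigcup G_i'$ depends only on its type.*

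The second lemma is in the spirit of the stepwise Bayes method for finite sample spaces [3].

**LEMMA 2.** *For each type $\nu$ let $\tau_\nu,\delta_\nu\in L_2$ satisfy $\tau_\nu\ge0$ and $\|\tau_\nu+\delta_\nu\|\le\|\tau_\nu\|$. If*
$$\sum_\nu\frac{n!}{\nu_1!\cdots\nu_n!}\,q_1^{\nu_1}\cdots q_n^{\nu_n}\,\delta_\nu\ge0\qquad\text{for all }q_1,\dots,q_n>0,\tag{6}$$
*then all the $\delta_\nu$ vanish.*

*Proof.* Take $q_i=\lambda^{(n+1)^i}$. Different types give different powers of $\lambda$. If the $\delta_\nu$ are not all zero, letting $\lambda\to\infty$ shows that the nonzero one with the highest power is nonnegative. For this type $\|\tau_\nu+\delta_\nu\|^2\ge\|\tau_\nu\|^2+\|\delta_\nu\|^2$, a contradiction. ∎

Below, total boundedness refers to the Hellinger distance, or equivalently to the $L_1$ distance.

**THEOREM 2.** *Consider the Hellinger loss.*

(i) *If $T$ is symmetric and $\{T_z:z\in A\}$ is totally bounded for every bounded $A\subset\Omega^n$, then $T$ is admissible.*

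(ii) *If a set $\mathscr M$ of densities is not totally bounded, then for all large $n$ some symmetric estimator with values in $\mathscr M$ is inadmissible.*

*Thus all symmetric estimators with values in $\mathscr M$ are admissible, for every $n$, if and only if $\mathscr M$ is totally bounded.*

No continuity in the observations is assumed, and the competing estimators may take any densities as values.

*Proof of* (i). Let $S$ dominate $T$, with the same $n$. Put $\tau(z)=\sqrt{T_z}$, and define $\delta(z)$ so that $\tau(z)+\delta(z)$ is the average of $\sqrt{S_z}$ over the permutations of $z$. These are symmetric $L_2$-valued functions. By (3),
$$\|\tau+\delta\|\le1=\|\tau\|,\qquad\mathbb E_f\delta\ge0\ \text{ for every step density }f.\tag{7}$$
Since $R(f,T)-R(f,S)=\langle\sqrt f,\mathbb E_f\delta\rangle$, it suffices to show that $\delta=0$ a.e.

Let $Q_j(a)$ be the dyadic cube of side $2^{-j}$ containing $a$. Call $z$ *regular* if its components are distinct and the mean of $\|\delta-\delta(z)\|$ over $\prod_iQ_j(z_i)$ tends to 0 as $j\to\infty$. Almost every $z$ is regular, by Lebesgue's theorem for Bochner integrals.

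Fix a regular $z^*$ and an integer $N\ge n$. Partition the values of $\tau$ on $(\bigcup_iQ_0(z_i^*))^n$ into finitely many sets of diameter at most $1/N$. These sets are the colours, and Lemma 1 provides $M$.

Draw $M$ independent uniform points in $Q_j(z_i^*)$ to form $G_i$. Almost surely all $n$-tuples of distinct points of $\bigcup G_i$ are regular. By Markov's inequality, with probability tending to 1 as $j\to\infty$,
$$\|\delta(z)-\delta(z^*)\|\le1/N\qquad\text{for all }z\in G_1\times\dots\times G_n .\tag{8}$$
Fix such sets $G_i$, colour each $n$-element subset $I$ according to $\tau(I)$, and take the sets $G_i'$ of Lemma 1. For each type $\nu$, let $\tau_\nu^N$ be the value of $\tau$ at one subset of $\bigcup G_i'$ of that type.

Let $g_i$ be the uniform density on $\bigcup_{a\in G_i'}Q_l(a)$, where $l$ is large. Let $\delta_\nu^N$ be the expectation of $\delta$ at $n$ independent points, $\nu_i$ of which have density $g_i$. These points fall in distinct cubes with probability at least $1-n^2/N$. By regularity we may therefore choose $l$ so that each $\delta_\nu^N$ is within $O(1/N)$ of the average of $\delta(I)$ over the subsets $I\subset\bigcup G_i'$ of type $\nu$. All these subsets have the same colour, so (7) and (8) give
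$$\|\tau_\nu^N+\delta_\nu^N\|\le1+O(1/N),\qquad\|\delta^N_{(1,\dots,1)}-\delta(z^*)\|=O(1/N),$$
with constants depending only on $n$. Applying (7) to the step density proportional to $\sum q_ig_i$, we see that the $\delta_\nu^N$ satisfy (6).

Let $N\to\infty$ along a subsequence on which each $\delta_\nu^N$ converges weakly and each $\tau_\nu^N$ converges in norm. The latter is possible by total boundedness. The limits satisfy the hypotheses of Lemma 2, and $\delta_{(1,\dots,1)}=\delta(z^*)$. Hence $\delta(z^*)=0$.

*Proof of* (ii). Some sequence $\tau_j$ of square roots of elements of $\mathscr M$ converges weakly and has no subsequence converging in norm. Let $\gamma<1$ be the squared norm of its weak limit. After a further extraction, $\langle\tau_i,\tau_j\rangle\to\gamma$ as $i,j\to\infty$ with $i\ne j$. Take $n$ so large that
$$(1-\gamma)\,n^{-2}\,(2^{n/3-2}-1)\ge3.\tag{9}$$
Dropping finitely many terms, we may suppose that $|\langle\tau_i,\tau_j\rangle-\gamma|\le2^{-n}$ for all $i\ne j$.

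Map $\Omega$ to $(0,1)$ by a strictly increasing function of $x^{(1)}$. The inverse images of the dyadic intervals form a binary tree of cells $v$, with children $v'$ and $v''$. Relabel the sequence as $\tau_{v,s}$, where $v$ is a cell and $s=\pm1$. We disregard the null set of samples with tied first coordinates. If $N_v$ is the number of observations in $v$, put
$$\omega_v=\frac{N_{v'}N_{v''}}{n(n-1)},\qquad\beta_v=(-1)^{N_v}\binom{n-2}{N_v-2},\qquad D=\sum_{v,s}\omega_v(1-s\beta_v)\,\tau_{v,s}.$$
Each pair of observations is separated at exactly one cell, so $\sum_v\omega_v=\frac12$. The coefficients of $D$ therefore have sum 1, and the sum of their absolute values is at most $2^n$.

Let $P$ have density $f$ and put $q=P(v)$. Conditioning on one observation in $v'$ and one in $v''$, we get $\mathbb E_f\omega_v=P(v')P(v'')$ and
$$\mathbb E_f\,\omega_v\beta_v=P(v')P(v'')\sum_j(-1)^j\binom{n-2}j^2q^j(1-q)^{n-2-j}.$$
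The sum is the Legendre polynomial of degree $n-2$ at the point $1-2q$, so it lies in $[-1,1]$. Every coefficient of $D$ thus has nonnegative expectation, and
$$\mathbb E_fD\ge0\qquad\text{for every density }f.\tag{10}$$

Descend the tree from the root, always choosing the child with more observations, and $v'$ in case of equality. Stop at the first cell $u$ with $N_u\le2n/3$ and $\omega_u>0$. Then $N_u>n/3$, so that $\omega_u\ge n^{-2}$ and $|\beta_u|\ge2^{n/3-2}$. Let $s$ be the sign of $\beta_u$ and put $T=\tau_{u,s}^2$. This is a symmetric estimator with values in $\mathscr M$. By (9),
$$\langle D,\sqrt T\rangle\le\gamma+(1-\gamma)\,\omega_u(1-|\beta_u|)+1\le-1 .$$

Put $\varepsilon=4^{-n}$ and $\sigma=\sqrt T+\varepsilon D$. Since $\|D\|\le2^n$, we have $0<\|\sigma\|^2\le1-\varepsilon$. The estimator $S=\sigma^2/\|\sigma\|^2$ satisfies $\sqrt S\ge(1-\varepsilon)^{-1/2}\sigma$, and (10) yields
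$$1-R(f,S)\ge(1-\varepsilon)^{-1/2}\big(1-R(f,T)\big)\qquad\text{for every }f.$$
Finally, $R(f,T)<1$ when $f$ is positive on a large enough cube. Hence $T$ is inadmissible. ∎

When the values are unrestricted, the critical sample size can be found exactly.

**THEOREM 3.** *For the Hellinger loss, every symmetric estimator based on $n$ observations is admissible if and only if $n\le2$.*

*Proof.* Define $\delta$ as in (7), and let $\delta^-$ be its negative part. Expanding $\|\tau+\delta\|^2\le1$ gives
$$\|\delta\|^2\le2\|\delta^-\|.\tag{11}$$
So it is enough to show that $\delta\ge0$. For $n=1$ this follows from (7) by differentiation.

Let $n=2$, and let $A$ be a finite union of unit dyadic cubes. For $a\in A$ let $\kappa_j(a)$ be the mean of $\delta$ over $Q_j(a)^2$, and let $\kappa$ be a weak limit point of the $\kappa_j$ in $L_2(A\times\Omega)$. Apply (7) to the equal mixture of the uniform densities on $Q_j(a_1),\dots,Q_j(a_N)$ and pass to the weak limit. For every $N$ we get
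$$\sum_i\kappa(a_i)+\sum_{i\ne l}\delta(a_i,a_l)\ge0\qquad\text{a.e. on }A^N\times\Omega.\tag{12}$$

Fix $x\in\Omega$ outside a null set and $\varepsilon>0$. Join $a,b\in A$ by an edge if $\delta(a,b)(x)<-\varepsilon$. By (12), almost no $N$-tuple from $\{a:\kappa(a)(x)\le M\}$ is a clique when $N>1+M/\varepsilon$.

A set of positive measure with almost no $N$-cliques has a subset of positive measure with almost no edges. Indeed, if its edges have positive measure, then by Fubini's theorem the neighbours of some point form a set of positive measure with almost no $(N-1)$-cliques, and we use induction. By exhaustion, $A$ is, up to a null set, a countable union of sets with almost no edges.

Now let $a$ be uniform on $A$ and $b$ uniform on $Q_j(a)$. By the density theorem, $a$ and $b$ lie in the same one of these sets with probability tending to 1. Hence $\delta^-(a,b)(x)\to0$ in probability for almost every $x$. Also $\delta^-(a,b)\le\frac12(\kappa(a)+\kappa(b))$ by (12), and both points are uniform on $A$. Uniform integrability for fixed $x$, followed by dominated convergence in $x$, gives $\mathbb E\|\delta^-(a,b)\|^2\to0$. By (11), $\mathbb E\|\kappa_j(a)\|^2\le\mathbb E\|\delta(a,b)\|^2\to0$. Thus $\kappa=0$, and (12) with $N=2$ gives $\delta\ge0$.

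Let $n\ge3$ and $C=[0,1)^d$. Let $r_j(x)$ be $\pm1$ according to the $j$-th binary digit of $x^{(1)}$ for $x\in C$, and 0 outside $C$. For $a,b\in C$ put $g_{ab}=r_j$, where $j$ is the first digit at which $a^{(1)}$ and $b^{(1)}$ differ. For three points $a,b,c$ these indices are $j,j,j'$ with $j<j'$, so
$$D:=g_{ab}g_{ac}+g_{ba}g_{bc}+g_{ca}g_{cb}=1_C+2r_jr_{j'} .$$
If exactly three observations $a,b,c$ fall in $C$, put
$$T=1_C-r_jr_{j'},\qquad S=1_C-\tfrac7{25}\,r_jr_{j'} ,$$
so that $\sqrt S-\sqrt T=\frac{\sqrt2}5D$. Otherwise put $S=T=1_C$. Then $\mathbb E_f(\sqrt S-\sqrt T)(x)$ is a nonnegative multiple of
$$\int_Cf(a)\Big(\int_Cg_{ab}(x)f(b)\,db\Big)^2da ,$$
and $S$ dominates $T$. Since $\int D=1$, the improvement is strict when $f$ is positive on a neighbourhood of the closure of $C$. ∎

## 5. The $L_2$ and Kullback losses and kernel estimators

For these two losses, the difference between the losses of two estimates is affine in $f$, and fine structure averages out. The condition below is Kolmogorov's reversibility criterion for triangles. The proof turns its failure into a favourable bet, an idea which goes back to de Finetti and to Freedman and Purves [8].

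**THEOREM 4.** *Let $T$ have finite risk and be admissible for the $L_2$ loss or for the Kullback loss. Then for almost all $(x_1,x_2,x_3,w)\in\Omega^3\times\Omega^{n-1}$, with indices modulo 3,*
$$\prod_{i=1}^3T(x_{i+1}|x_i,w)=\prod_{i=1}^3T(x_{i-1}|x_i,w).\tag{13}$$

*Proof.* Put $t_i=T(x_{i+1}|x_i,w)$ and $s_i=T(x_{i-1}|x_i,w)$, and suppose that (13) fails on a set of positive measure. Exchanging two of the points exchanges the two sides, so $\prod t_i>\prod s_i$ on a set of positive measure. At each point of this set there are rationals $a_i\in(0,1]$ with $a_i/a_{i-1}>s_i/t_i$ for all $i$. Hence there are fixed $a_i$, constants $c,M>0$ and a bounded set $E$ of positive measure on which
$$a_it_i-a_{i-1}s_i\ge c,\qquad s_i,t_i\le M\qquad(i=1,2,3).$$

For given $w$, let $E_i(x,w)$ be the section of $E$ at $x_i=x$. Let $e_i(x,y,w)$ be the measure of its section at $x_i=x$, $x_{i+1}=y$. Define
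$$\Delta(y|x,w)=\sum_ia_i\big[e_i(y,x,w)-e_i(x,y,w)\big],\qquad\Gamma(x,w)=\sum_i|E_i(x,w)|.$$
The function $\Delta$ is bounded and antisymmetric in $(x,y)$. Therefore
$$\mathbb E_f\int\Delta(y|X)f(y)\,dy=0\qquad\text{for every density }f.\tag{14}$$
For each sample $(x,w)$, integration in $y$ gives
$$\int\Delta T=\sum_i\int_{E_i(x,w)}(a_{i-1}s_i-a_it_i)\le-c\Gamma,\qquad\int|\Delta|\le2\Gamma,\qquad\int\Delta^2(1+T)\le C\Gamma,\tag{15}$$
for some constant $C$. For small fixed $\varepsilon>0$ we shall construct an estimator $S$ with
$$R(f,S)\le R(f,T)-\tfrac12\varepsilon c\,\mathbb E_f\Gamma(X)\qquad\text{for all }f\in\mathscr F.\tag{16}$$
This contradicts admissibility, because $\mathbb E_f\Gamma(X)>0$ for a smooth $f$ which is positive on a large cube.

For the Kullback loss take $S=Te^{\varepsilon\Delta}/Z$, with $Z=\int Te^{\varepsilon\Delta}$. By (15), $Z\le1-\frac12\varepsilon c\Gamma$ for small $\varepsilon$. Since $K(f,S)=K(f,T)-\varepsilon\int f\Delta+\log Z$, (14) gives (16).

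For the $L_2$ loss put $U=T+\varepsilon\Delta$. By (15), for small $\varepsilon$,
$$\|U-f\|^2\le\|T-f\|^2-2\varepsilon\langle\Delta,f\rangle-\varepsilon c\Gamma .$$
It remains to turn $U$ into a density. Let $V=(U-\lambda)_+$, where $\lambda\ge0$ is the least number for which $\int V\le1$. Then $\langle U-V,f-V\rangle\le\lambda(1-\int V)=0$, so $\|V-f\|\le\|U-f\|$. The missing mass $\mu=1-\int V$ is at most $2\varepsilon\Gamma$. Put $S=V+\mu g$, where $g$ is the uniform density on a cube of volume $L=12/c$. Then
$$\|S-f\|^2\le\|V-f\|^2+3\mu/L\le\|U-f\|^2+\tfrac12\varepsilon c\Gamma,$$
and (14) gives (16). ∎

We now apply these results to the *kernel estimator*
$$T(x|z)=\frac1{n\,b(z)^d}\sum_{i=1}^n\varphi\Big(\frac{x-z_i}{b(z)}\Big),\tag{17}$$
where $\varphi$ is a probability density and the bandwidth $b$ is a positive measurable function of the sample.

**COROLLARY 1.** *Let $b$ be symmetric. Then (17) is admissible for the $L_1$ loss. It is admissible for the $L_p$ loss with $p>2$ if it has finite risk, and for the Hellinger loss if $b$ takes its values in a compact subset of $(0,\infty)$.*

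*Proof.* Use Theorems 1 and 2. For the latter, note that the density (17) depends continuously, in $L_1$, on the sample and on the value of the bandwidth. ∎

West [12] observed that kernel estimates generally lack the consistency properties of Bayesian predictive densities. The next corollary shows that a defect of this kind, at one fixed sample size, makes them inadmissible.

**COROLLARY 2.** *Let $n\ge2$ and suppose that one of the following holds:*

(a) *$\varphi$ is the standard Gaussian density and $b$ is arbitrary;*

(b) *$b$ is constant, and $\varphi$ is an even function which is continuous and positive at 0.*

*Then (17) is inadmissible for the $L_2$ loss and for the Kullback loss, provided it has finite risk for the loss considered.*

*Proof.* We suppose that (13) holds almost everywhere and derive a contradiction.

(a) For fixed $w$, which we omit from the notation,
$$T(y|x)=c(x)\Big(e^{-a(x)|y-x|^2}+\sum_je^{-a(x)|y-w_j|^2}\Big),\qquad a(x),c(x)>0 .$$
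For a unit vector $u$ put $M=\max_ju\cdot w_j$, and let $d_i=\min_j|x_i-w_j|$. By Fubini's theorem in polar coordinates, we can choose $w,u,x_1,x_2,x_3$ such that
$$u\cdot x_1<M,\qquad u\cdot x_2<M,\qquad u\cdot x_3>M,\qquad d_1\ne d_2,$$
and such that (13) holds for the triangles $(x_i,x_j,tu)$ for almost all $t>0$. For these $t$, the three functions $\log T(tu|x_i)-\log T(x_i|tu)$ differ by constants.

Choose $\lambda_i$ with $\lambda_3=1$ and $\sum\lambda_i=\sum\lambda_id_i^2=0$. For large $t$, the number $\log T(x_i|tu)$ is within $\log n$ of $\log c(tu)-a(tu)d_i^2$. Hence $\sum\lambda_i\log T(x_i|tu)$ stays bounded, and so does $\sum\lambda_i\log T(tu|x_i)$. But
$$\log T(tu|x_i)=-a(x_i)\big[t^2-2t\max(M,u\cdot x_i)\big]+O(1).$$
The coefficients of $t^2$ and $t$ in the sum must vanish. Together they give $a(x_3)(u\cdot x_3-M)=0$, which is false.

(b) After rescaling $\varphi$ we may take $b=1$. Send all components of $w$ but one to infinity, along a sequence for which (13) holds almost everywhere in the other variables. Their contributions tend to 0 locally in measure, so (13) holds with $n=2$. By translation we may put $w=0$.

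Now let $x_3\to0$ in the same way, using the continuity of translations in $L_1$. After simplification we obtain, for almost all $x,y$,
$$\big(\varphi(x)-\varphi(y)\big)\big(\varphi(0)\varphi(x-y)-\varphi(x)\varphi(y)\big)=0 .$$
Choose $u\ne0$ with $\varphi(u)>0$ such that this holds with $y=x+u$ for almost all $x$. For almost every $x$ with $\varphi(x)>0$, all the numbers $\varphi(x+ju)$, $j\ge0$, then belong to $\{\varphi(x),\ \varphi(0)\varphi(u)/\varphi(x)\}$. This is impossible, since the integrability of $\varphi$ makes $\sum_j\varphi(x+ju)$ finite almost everywhere. ∎

No claim is made about the size of the improvement in Corollary 2. The two corollaries show that, for $n\ge2$, the admissibility of a Gaussian kernel estimator with fixed bandwidth is decided by the loss alone. Every bandwidth is admissible for the Hellinger and $L_1$ losses, and none is for the $L_2$ and Kullback losses.
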